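# Sharp slope thresholds for computing the nearest solution of an order-preserving integral equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duc and Muu apply their splitting algorithm to finding the solution of a Urysohn integral equation nearest to a given function, under linear inequality constraints, when the slope of the kernel lies in $[0,1]$. We determine how far this interval can be enlarged for bounded measurable kernels and deterministic methods that evaluate the integral operator. For slopes in $[0,M]$, strongly convergent methods exist for all feasible data if and only if $M\le 2$. Without inequality constraints, they exist if and only if $M\le 5/2$. Above these thresholds, every method fails to converge even weakly on some problem with a unique solution. An $\varepsilon$-solution costs $O(\log^2(1/\varepsilon))$ evaluations if $M\le1$ and $\Theta(1/\varepsilon)$ if $1<M<2$. If $M>2$ and $\varepsilon$ is small, no terminating method always finds one.

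**Keywords.** Bilevel Problem, Urysohn Equation, Strong Convergence, Lower Bound

**Mathematics Subject Classification:** 65J15; 45G10; 47H07; 90C60

## 1 Introduction

Let $\mathcal H=L_2[0,1]$. For $M>0$, let $\mathcal F_M$ be the class of Borel functions $F:[0,1]^2\times\mathbb R\to[-1,1]$ such that

$$0\le F(t,s,u)-F(t,s,v)\le M(u-v)\qquad\text{whenever } u\ge v,$$

and put $Jx(t):=\int_0^1F(t,s,x(s))\,ds$. Given $x^g\in\mathcal H$ with $\|x^g\|\le1$ and a closed convex set $C\subset\mathcal H$, we study the problem

$$\min\|x-x^g\|\quad\text{subject to}\quad x=Jx,\quad x\in C. \tag{P}$$

Duc and Muu [7] proved strong convergence of a splitting algorithm for strongly monotone equilibrium problems over common fixed points of nonexpansive mappings. Their concrete application is (P) with $M=1$ and with $C$ an intersection of half-spaces. We absorb their free term into $F$ and replace their growth condition by boundedness. For $M>1$, the mapping $J$ need not be nonexpansive and $Fix(J)$ need not be convex, so their theorem does not apply. We ask whether any other method based on evaluations of $J$ can take its place.

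Finding some solution of $x=Jx$ is easy for every $M$, since monotone iteration from $x=-1$ converges to the least one (see [1]). The difficulty lies in the selection. The classical theory of projection and Nyström methods [3] works near a nondegenerate solution. The optimal bounds for nonexpansive mappings [10, 12] and the analysis of Halpern's iteration for Lipschitz mappings [6] concern the residual alone. We know of no earlier result determining the slopes for which (P) can be solved.

Our results for deterministic methods are collected below. The constants in the second column may depend on $M$.

| Slope bound | Worst-case evaluations for an $\varepsilon$-solution | Convergent method for every $C$ | Convergent method for $C=\mathcal H$ |
|---|---|---|---|
| $M\le1$ | $O(\log^2(1/\varepsilon))$ | yes | yes |
| $1<M<2$ | $\Theta(\varepsilon^{-1})$ | yes | yes |
| $M=2$ | $\Omega(\varepsilon^{-1})$ and $O(\varepsilon^{-3})$ | yes | yes |
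| $2<M\le5/2$ | infinite for small $\varepsilon$ | no | yes |
| $M>5/2$ | infinite for small $\varepsilon$ | no | no |

One half-space suffices for the negative entries of the third column. The main point is the constant $5/2$. Up to this slope, every solution, however degenerate, is close to a step function whose residual is bounded by a quantity we can observe. Beyond it, a degenerate solution can be hidden at infinitely many scales.

Several tools are borrowed. The diagonal argument of Lemma 4.1 is familiar from identification in the limit [8] and from the solvability complexity index [5]. The partitions of Section 3 are approximate nonlinear analogues of the invariant $\sigma$-algebras of graphons [9]. Lemma 3.2 is akin to existence theorems with unordered lower and upper solutions [2]. Section 5 uses cuts of Haugazeau type [4] and a standard null-space argument of information-based complexity [13].

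Section 2 fixes the model. Section 3 gives the algorithm for $M\le5/2$, and Section 4 the counterexamples. Section 5 treats the cases with $M\le2$.

## 2 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the $L_2$, $L_1$ and supremum norms, and $\int x$ for the integral over $[0,1]$. We put $u_\pm:=\max\{\pm u,0\}$ and denote by $[u]_\rho$ the projection of $u$ onto $[-\rho,\rho]$. Numbers are identified with constant functions. A fixed point $x$ is identified with the everywhere defined function $Jx$.

**Definition 2.1.** *A method is a deterministic rule which, at step $k$, chooses $y^k\in\mathcal H$, receives the function $Jy^k$, and proposes $x^k\in\mathcal H$. Its choices may depend arbitrarily on $M$, $C$, $x^g$ and the answers received. Only evaluations of $J$ are counted.*

*(i) The method is strongly convergent on $\mathcal F_M$ if the distance from $x^k$ to the solution set of (P) tends to zero for every $F\in\mathcal F_M$ for which (P) is feasible.*

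*(ii) A point $x$ is an $\varepsilon$-solution if $\|x-Jx\|\le\varepsilon$, $\operatorname{dist}(x,C)\le\varepsilon$, and $\|x-x^g\|$ exceeds the optimal value by at most $\varepsilon$.*

**Lemma 2.1.** *Let $F\in\mathcal F_M$.*

*(i) If $a=\int(x-y)_+$ and $b=\int(x-y)_-$, then $-Mb\le Jx-Jy\le Ma$ everywhere. Equivalently,*

$$\Big\|Jx-Jy-\frac M2\int(x-y)\Big\|_\infty\le\frac M2\|x-y\|_1. \tag{1}$$

*(ii) Put $\Delta(t,t'):=\sup_x|Jx(t)-Jx(t')|$. For every $\gamma>0$, finitely many Borel sets of $\Delta$-diameter at most $\gamma$ cover a set of measure at least $1-\gamma$.*

*(iii) The set $Fix(J)$ is nonempty and compact. If $\|x^k-Jx^k\|\to0$, then a subsequence of $\{x^k\}$ converges to a fixed point. This convergence is uniform if $\|x^k-Jx^k\|_\infty\to0$.*

*Proof.* Part (i) follows by integrating the slope condition.

Each function $F(t,s,\cdot)$ is bounded and monotone, so it extends continuously to $[-\infty,\infty]$. Hence $t\mapsto F(t,\cdot,\cdot)$ is a measurable map into the separable space $L_1([0,1];C[-\infty,\infty])$, whose distance dominates $\Delta$. This gives (ii).

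By (ii) and $|F|\le1$, the range of $J$ is totally bounded in $\mathcal H$. Part (iii) now follows from Schauder's theorem and the estimate $\|Jx-Jy\|_\infty\le M\|x-y\|$. □

In particular, a feasible problem has a solution. If $\varepsilon_k\to0$, every sequence of $\varepsilon_k$-solutions approaches the solution set in norm.

We also need the following consequence of Lyapunov's convexity theorem.

**Lemma 2.2.** *([11]) If $f_1,\dots,f_n$ are integrable on a Borel set $H\subset[0,1]$, then there is a Borel function $r:H\to\{-1,1\}$ with $\int_Hrf_i=0$ for all $i$.*

## 3 The Algorithm and its Strong Convergence

For a finite Borel partition $\mathcal P$ of $[0,1]$, let $X(\mathcal P)$ be the set of functions that are constant on its cells and take values in $[-5,5]$. Define

$$\iota(\mathcal P):=\sup\{|Jx(t)-Jx(t')|:\ x\in X(\mathcal P),\ t,t'\text{ in the same cell}\}.$$

**Lemma 3.1.** *Given $\mathcal P_0$ and $\eta>0$, finitely many evaluations of $J$ suffice to find a refinement $\mathcal Q$ of $\mathcal P_0$ with $\iota(\mathcal Q)\le\eta$.*

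*Proof.* Put $\gamma:=\eta/14$. By Lemma 2.1(i), evaluations on a finite grid determine $J$ on $X(\mathcal P)$ to any prescribed uniform accuracy. So we can estimate $\iota(\mathcal P)$ within $\gamma$. Using level sets of the answers, we can also refine $\mathcal P_k$ to a partition $\mathcal P_{k+1}$ whose cells have diameter at most $\gamma$ in the pseudometric

$$\Delta_k(t,t'):=\sup_{x\in X(\mathcal P_k)}|Jx(t)-Jx(t')|.$$

For $k=0,1,\dots$, estimate $\iota(\mathcal Q)$ within $\gamma$ for each of the finitely many partitions $\mathcal Q$ between $\mathcal P_0$ and $\mathcal P_k$. Stop when an estimate is at most $13\gamma$. To prove termination, we find such a $\mathcal Q$ with $\iota(\mathcal Q)\le12\gamma$.

Let $G$ be the union of the sets in Lemma 2.1(ii), and choose a point $t_i$ in each of them. Since $\Delta_k\le\Delta_{k+1}\le\Delta\le2$, some $k$ satisfies $\Delta_{k+1}(t_i,t_j)\le\Delta_k(t_i,t_j)+\gamma$ for all $i,j$. Then $\Delta_{k+1}\le\Delta_k+5\gamma$ on $G\times G$.

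Form $\mathcal Q$ from $\mathcal P_{k+2}$ by merging, inside each cell of $\mathcal P_{k+1}$, the cells that meet $G$. Every cell of $\mathcal Q$ has $\Delta_{k+1}$-diameter at most $\gamma+6\gamma+\gamma$. Each $x\in X(\mathcal Q)$ agrees on $G$ with some $x'\in X(\mathcal P_{k+1})$, so $\|Jx-Jx'\|_\infty\le2\gamma$. Thus $\iota(\mathcal Q)\le12\gamma$. □

**ALGORITHM 1.** For $j=1,2,\dots$, put $\eta_j:=2^{-j}$ and do the following.

1. Find a refinement $\mathcal Q_j$ of the partition into $2^j$ equal intervals with $\iota(\mathcal Q_j)\le\eta_j$.
2. Evaluate $J$ at all functions in $X(\mathcal Q_j)$ with values in $\eta_j\mathbb Z$.
3. Among those with $\|x-Jx\|\le4\eta_j$, let $x^j$ be one nearest to $x^g$.

The proposal $x^j$ is kept until the next stage is complete. Convergence rests on the following lemma. Its residual bound does not involve $\kappa$, which the method cannot observe.

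**Lemma 3.2.** *Let $M\le5/2$, $\eta>0$, $\iota(\mathcal P)\le\eta$ and $x^*\in Fix(J)$. Put $\kappa:=\min_{y\in X(\mathcal P)}\|x^*-y\|_1$. Then some $x\in X(\mathcal P)$ satisfies*

$$\|x-Jx\|_\infty\le2\eta,\qquad\|x-x^*\|_\infty\le2(M\kappa+\eta).$$

*Proof.* The midrange of a function on a cell is the average of its supremum and infimum there. Let $z$ and $w$ be the step functions giving the midrange and the oscillation of $x^*$ on each cell, and put $W:=\max w\le2$. If $W=0$, take $x=x^*$. Assume $W>0$.

If $y$ attains $\kappa$, then $x^*-Jy$ has oscillation at most $M\kappa$ by (1). Hence

$$W\le M\kappa+\eta. \tag{2}$$

*Step 1: A truncated equation.* Consider pairs $(c,v)$, where $c\in[-W,W]$ and $v$ is a step function on $\mathcal P$ with $\|v\|_\infty\le W$. Put $x:=z+c+v\in X(\mathcal P)$ and

$$d:=x-x^*,\quad a:=\int d_+,\quad b:=\int d_-,\quad \alpha:=\frac M2(a-b),\quad\sigma:=\frac M2(a+b).$$

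By (2), $\sigma\ge M\kappa/2\ge(W-\eta)/2$.

Let $\hat Jx$ be the cellwise midrange of $Jx$, so that $\|\hat Jx-Jx\|_\infty\le\eta/2$, and put $e:=\hat Jx-z-\alpha$. By (1), $|\hat Jx-x^*-\alpha|\le\sigma+\eta/2$ everywhere. Taking the supremum over each cell gives

$$|e|+w/2\le\sigma+\eta/2. \tag{3}$$

Let $\rho$ be the projection of $\sigma-\eta/2$ onto $[W/2,W]$. The continuous mapping

$$(c,v)\mapsto\big([2c-\alpha]_\rho,\ [e]_{\rho-w/2}\big)$$

sends our compact convex set of pairs into itself. By Brouwer's theorem it has a fixed point, which we use from now on. Then $|c|\le\rho$ and $|d-c|\le\rho$, that is,

$$-q\le d\le p,\qquad p:=\rho+c\ge0,\quad q:=\rho-c\ge0.$$

In particular $\|d\|_\infty\le2W$, which with (2) gives the second assertion.

*Step 2: If $p,q>0$ and $\rho=W$, then*

$$\frac ap+\frac bq+\frac{\kappa}{2W}\le1. \tag{4}$$

The convex function $g(u):=u_+/p+u_-/q$ equals $1$ at both ends of $[-q,p]$ and is at most $1/2$ at the midpoint. This interval has length $2W$. Therefore

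$$\max\{g(p-h),\,g(-q+h)\}\le1-\frac h{2W}\qquad(0\le h\le W).$$

On a cell $Q$, let $\overline d$ and $\underline d$ be the supremum and infimum of $d$. We have $\overline d-\underline d\le W$, and $d$ is a convex combination of its two translates $p-(\overline d-d)$ and $-q+(d-\underline d)$. Thus

$$\int_Qg(d)\le|Q|-\frac1{2W}\min\Big\{\int_Q(\overline d-d),\int_Q(d-\underline d)\Big\}\le|Q|-\frac1{2W}\min_{u\in\mathbb R}\int_Q|x^*-u|.$$

Summing over the cells proves (4).

*Step 3: We show that $|c-\alpha|\le\eta/2$ and $\sigma\le\rho+\eta/2$.*

Suppose $c=\rho$. The fixed point equation gives $\alpha\le\rho$. Also $d\ge0$, so $\sigma=\alpha\le\rho$. The definition of $\rho$ then forces $\rho=W/2$, and $0\le c-\alpha=W/2-\sigma\le\eta/2$. The case $c=-\rho$ is symmetric.

Suppose $|c|<\rho$. Then $c=\alpha$ and $p,q>0$. If $\sigma>\rho+\eta/2$, then $\rho=W$, $Ma>p+\eta/2$ and $Mb>q+\eta/2$. From (2), (4) and $p+q=2W$ we obtain

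$$M>2+\frac\eta2\Big(\frac1p+\frac1q\Big)+\frac{W-\eta}{2W}\ge\frac52,$$

a contradiction. This proves the claim.

Now (3) gives $|e|\le\rho-w/2+\eta$, and hence $|v-e|\le\eta$. Since $x-\hat Jx=(c-\alpha)+(v-e)$, we conclude that $\|x-Jx\|_\infty\le2\eta$. □

**Theorem 3.1.** *If $M\le5/2$ and $C=\mathcal H$, then Algorithm 1 is strongly convergent on $\mathcal F_M$.*

*Proof.* Let $x^*$ solve (P). Its $L_1$-distance $\kappa_j$ from $X(\mathcal Q_j)$ tends to zero. Round the function given by Lemma 3.2 to values in $\eta_j\mathbb Z$. The result has residual at most $2\eta_j+(1+M)\eta_j/2\le4\eta_j$. So $x^j$ is well defined, and

$$\|x^j-x^g\|\le\|x^*-x^g\|+2M\kappa_j+3\eta_j.$$

Thus $x^j$ is an $\varepsilon_j$-solution with $\varepsilon_j\to0$. □

## 4 Sharpness of the Thresholds

Both counterexamples use the following scheme. Below, $J_n$ is the operator with kernel $F_n$, and other labels are used in the same way.

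**Lemma 4.1.** *Fix $C$, $x^g$ and $\theta\in\mathbb R$. Suppose that kernels $F_0,F_1,\ldots\in\mathcal F_M$ can be constructed successively so that:*

*(i) for any finite set $Y\subset\mathcal H$ prescribed at stage $n$, one can choose $F_{n+1}$ with $J_{n+1}=J_n$ on $Y$;*

*(ii) every resulting sequence converges uniformly to a kernel $F_\infty$;*

*(iii) for each $n\le\infty$, Problem (P) has a unique solution, whose integral is greater than $\theta$ if $n<\infty$ and less than $\theta$ if $n=\infty$.*

*Then every method fails to converge weakly to the solution for one of these kernels.*

*Proof.* Start with $F_0$ and answer each query using the current kernel. Whenever $\int x^k\ge\theta$, pass to the next kernel, preserving all answers already given.

If this happens finitely often, the last kernel is consistent with the whole run, and $\int x^k<\theta$ for all large $k$. Otherwise $F_\infty$ is consistent with the run, and $\int x^k\ge\theta$ infinitely often. In both cases, (iii) excludes weak convergence to the solution. □

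**Theorem 4.1.** *Let $M>2$.*

*(i) Take $x^g=0$ and $C=\{x:\int x\ge0\}$. For every method there is $F\in\mathcal F_M$ such that (P) has a unique solution and $\{x^k\}$ does not converge weakly to it.*

*(ii) Take $x^g=1/10$ and $C=\mathcal H$. There is $\varepsilon_0>0$ such that no method stops with an $\varepsilon_0$-solution for every $F\in\mathcal F_M$.*

*Proof.* We may assume $M\le3$. Put $\mu:=M/2$ and fix $\nu\in(1,\mu)$. Choose $\kappa>0$ so that $1-\kappa>1/\nu$ and $\nu(1+\tau)\le\mu$, where $\tau:=(\mu-1)\kappa$. Take positive numbers $d_1,d_2,\dots$ with

$$2\sum_{j>k}d_j<(1-\kappa-1/\nu)\,d_k\qquad(k\ge1),$$

scaled so that their sum $\Sigma$ is as small as needed below.

*Step 1: The kernels.* Given Borel functions $r_k:[0,1]\to\{-1,1\}$ with $\int r_k=0$, put $z_0:=-\kappa\Sigma$ and $z_k:=z_{k-1}+d_k(r_k+\kappa)$. These converge uniformly to $z_\infty=\sum_kd_kr_k$. For $n\le\infty$, define

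$$F_n(t,s,u):=\mu[u]_{1/4}+\tau\Sigma+\sum_{k=1}^n(r_k(t)-\tau)\,r_k(s)\,[\nu(u-z_{k-1}(s))]_{d_k}.$$

The $k$th summand varies only on the interval

$$I_k(s):=\{u:|u-z_{k-1}(s)|\le d_k/\nu\}\subset[-3\Sigma,3\Sigma].$$

If $u\in I_j(s)$ with $j>k$, or if $u=z_\infty(s)$, then $|u-z_k(s)|\le2\sum_{i>k}d_i$. Consequently

$$r_k(s)(u-z_{k-1}(s))>d_k/\nu. \tag{5}$$

So the intervals $I_k(s)$ are disjoint. On each of them, the slope differs from $\mu$ by at most $\nu(1+\tau)\le\mu$. Hence $F_n\in\mathcal F_M$ for small $\Sigma$.

We have

$$J_nx=\mu\int[x]_{1/4}+\tau\Sigma+\sum_{k=1}^n(r_k-\tau)w_k(x),\qquad w_k(x):=\int r_k[\nu(x-z_{k-1})]_{d_k}.$$

By Lemma 2.2, $r_{n+1}$ can be chosen so that $w_{n+1}$ vanishes on any given finite set. This gives conditions (i) and (ii) of Lemma 4.1.

*Step 2: The fixed points.* Let $x=J_nx$ and $m:=\int x$. Since $|w_k|\le d_k$, we have $\|x-m\|_\infty\le\Sigma$ and

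$$|m-\mu[m]_{1/4}|\le(\mu+2\tau)\Sigma.$$

The zeros of $m-\mu[m]_{1/4}$ are $0$ and $\pm\mu/4$. So for small $\Sigma$, either $x>1/4$ everywhere, or $x<-1/4$ everywhere, or $\|x\|_\infty<1/4$.

In the first two cases all $w_k(x)$ vanish, which gives the two fixed points $\pm\mu/4+\tau\Sigma$. In the third case,

$$m=\kappa\Big(\sum_{k=1}^nw_k(x)-\Sigma\Big).$$

Then $m\ge0$ is possible only if $n=\infty$ and $w_k(x)=d_k$ for all $k$, that is, only if $x=z_\infty$. By (5), $z_\infty$ is indeed a fixed point of $J_\infty$.

For the data in (i), the unique solution is therefore $\mu/4+\tau\Sigma$ when $n<\infty$ and $z_\infty$ when $n=\infty$. Lemma 4.1 with $\theta=1/8$ proves (i).

*Step 3: Termination.* Take the data in (ii), with $\Sigma<\kappa/5$ small. The fixed points of $J_0$ are $z_0$ and $\pm\mu/4+\tau\Sigma$, so the optimal value for $F_0$ is $1/10+\kappa\Sigma$. The optimal value for any $F_\infty$ is at most

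$$v:=(1/100+\Sigma^2)^{1/2}<1/10+\kappa\Sigma.$$

By Lemma 2.1(iii), there is $\varepsilon_0>0$ such that $\|x-J_0x\|\le\varepsilon_0$ implies $\|x-x^g\|>v+\varepsilon_0$. If a method stops on $F_0$, choose all $r_k$ so as to preserve the answers it received. It then returns the same point on $F_\infty$. This point cannot be an $\varepsilon_0$-solution of both problems. □

Without a half-space, the intermediate kernels must have no fixed point at all near the hidden solution. We arrange this using five sets of equal measure.

Assume $5/2<M\le3$, and put

$$\lambda:=\frac{2M}5\in\Big(1,\frac65\Big],\quad K:=16+\frac6{\lambda-1},\quad\Gamma:=K+3,\quad L:=3\Gamma,\quad D:=\frac{2L\lambda}{\lambda-1}.$$

Let $A:=[0,1/5]$ and $H:=(1/5,1]$. Let $\omega$ equal $M$ on $A$ and $M/2$ on $H$. For a Borel set $U\subset H$ of measure $2/5$, define

$$\Phi_U(t,s,u):=\omega(s)u_+-M\,1_U(t)1_U(s)u_-,$$

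and let $\beta_U$ equal $\Gamma$ on $U$ and $2$ elsewhere.

Let $V\subset H$ be a Borel set containing half of $U$ and half of $H\setminus U$, in measure. Put

$$r:=1_V-1_{H\setminus V},\qquad\zeta:=D\,1_V+1_{H\setminus V},\qquad\gamma:=\frac{\beta_U+1_{H\setminus V}}\lambda-\frac32\in\Big[\frac16,\Gamma\Big].$$

Define continuous functions $G^0,\chi,h$ that vanish on $(-\infty,0]$ and have slope zero except as follows:

- $G^0$ has slope $1$ on $[0,1]$ and $1/2$ on $[1,2]$;
- $\chi$ has slope $1/L$ on $[L,2L]$;
- $h$ has slope $1$ on $[2L,D]$.

Note that $\lambda h(D)=D$. Finally, put

$$G_t(u):=G^0(u)+\gamma(t)\chi(u)+1_V(t)h(u)+\tfrac12(u-D)_+,$$

$$\Psi(t,s,u):=M\,r(s)\big(G_t(u)-u_+/2\big).$$

The slope of $G_t$ lies in $[0,1]$. The function $\Psi$ varies only for $u\in[0,D]$, so $|\Psi|\le MD/2$. For $u\ge0$, the kernel $\Phi_U+\Psi$ equals $MG_t(u)$ if $s\in V$, $M(u-G_t(u))$ if $s\in H\setminus V$, and $Mu$ if $s\in A$. Its slope therefore lies in $[0,M]$. Inspecting the slopes on both sides of $D$, $1$ and $0$, respectively, gives

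$$(\Phi_U+\Psi)(t,s,\zeta(s)+u)-(\Phi_U+\Psi)(t,s,\zeta(s))=\Phi_V(t,s,u)\qquad(|u|\le1). \tag{6}$$

**Lemma 4.2.** *(i) The equation $x(t)=\int\Phi_U(t,s,x(s))\,ds-\beta_U(t)$ has no solution.*

*(ii) If $\Phi_U$ is replaced by $\Phi_U+\Psi$, then $\zeta$ is its unique solution.*

*Proof.* In both parts, put $Z:=M\int_Ux_-\ge0$.

(i) Let $N:=\int\omega x_+$. Outside $U$ we have $x=N-2$, and the integral of $\omega$ over that set is $\lambda$. Thus $N\ge\lambda(N-2)$, which gives $N<\Gamma$. On $U$ we have $x=N-\Gamma-Z$. Hence $Z=\lambda(\Gamma-N+Z)>Z$, a contradiction.

(ii) A solution is constant on $A$ and on the four sets into which $U$ and $V$ divide $H$. Each of these sets has measure $1/5$. Denote the values of $x_+$ by $a$ on $A$, by $b_1,b_2$ on $H\setminus V$, and by $v_1,v_2$ on $V$. The index $1$ refers to the part outside $U$. With $\ell:=\lambda/2\in(1/2,3/5]$, the equation reads

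$$x(t)=\ell\Big[a+\sum_{i=1}^2\big(b_i-G_t(b_i)+G_t(v_i)\big)\Big]-\beta_U(t)-1_U(t)Z. \tag{7}$$

The functions $G_t(u)$ and $u-G_t(u)$ are nonnegative and nondecreasing for $u\ge0$. Put $m:=\min\{a,b_1,v_1\}$. Applying (7) outside $U$ gives $m\ge\ell(a+m)-2$. Since $m\le a$, it follows that $a\le2/(\lambda-1)$.

For $t\in A$ and $u\ge0$ we have $\frac12(u-D)_+\le G_t(u)\le2+u/2$. For such $t$, the bracket in (7) is at most $2a+4$. Therefore

$$a+\sum_i\big(b_i+(v_i-D)_+\big)\le3a+16\le K.$$

In particular $b_i<L$, and (7) becomes

$$x=P+\ell\sum_i\big(G^0(v_i)+\gamma\,\chi(v_i)+1_V\,h(v_i)\big)-\beta_U-Z\,1_U, \tag{8}$$

where

$$P:=\ell\Big[a+\sum_i\big(b_i-G^0(b_i)+\tfrac12(v_i-D)_+\big)\Big]\in[0,K].$$

Let $v:=\max\{v_1,v_2\}$. If $v\le L$, then $x\le K+3\ell-\Gamma-Z\le-1-Z$ on $U$. This gives $Z\ge\lambda(1+Z)$, which is impossible. So $v>L$.

On $V$ we have $\lambda(3/2+\gamma)=\beta_U$, so (8) yields

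$$v\le K+\ell(h(v_1)+h(v_2)).$$

If one of the $v_i$ were at most $2L$, we would get $v\le K+\ell v$, and hence $v\le5K/2<L$. So both exceed $2L$, and (8) reduces to

$$x=P+1_{H\setminus V}+\ell(h(v_1)+h(v_2))\,1_V-Z\,1_U.$$

Now $x>0$ on $V$ and $x\ge-Z$ on $U\setminus V$. Hence $Z\le\ell Z$, so $Z=0$. Next, $a=P$ and $b_i=1+P$, whence $b_i-G^0(b_i)\ge P/2$. The definition of $P$ gives $P\ge\lambda P$, so $P=0$. Finally, $v_1=v_2=v=\lambda h(v)$ and $v>2L$ force $v=D$.

Thus $x=\zeta$. Substitution in (7) shows that $\zeta$ is a solution. □

**Theorem 4.2.** *Let $M>5/2$, $x^g=0$ and $C=\mathcal H$. For every method there is $F\in\mathcal F_M$ such that $J$ has a unique fixed point of minimal norm and $\{x^k\}$ does not converge weakly to it.*

*Proof.* We may assume $M\le3$. We verify the hypotheses of Lemma 4.1.

*Step 1: A reference kernel.* Fix $U_0\subset H$ of measure $2/5$. Let $F_*$ be $\Phi_{U_0}$ with its last argument projected onto $[-1/4,1/24]$, so that $|F_*|\le3/4$. Put $e:=\lambda/16$.

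A fixed point of $J_*$ equals a constant $N\ge0$ outside $U_0$ and is constant on $U_0$. If the latter constant is nonnegative, then $x=N=\frac32\lambda\min\{N,1/24\}$, so $x=0$ or $x=e$.

If that constant is $-\xi<0$, then either $\xi\ge1/4$, or

$$0<(\lambda-1)\xi=N=\lambda\min\{N,1/24\},$$

which forces $N=\lambda/24$. In both cases $\xi\ge5\lambda/24$, and so $\|x\|\ge\sqrt{2/5}\,\xi>2e$.

By Lemma 2.1(iii), we can fix $\eta\in(0,e/8]$ such that every $x$ with $\|x\|\le2e$ and $\|x-J_*x\|_\infty\le\eta$ is uniformly within $e/8$ of $0$ or of $e$. Call $x$ *small* if $\|x\|_\infty\le e/8$.

All our kernels will differ from $F_*$ by at most $\eta$ and will be independent of $u$ for $u\ge1/24$. Since $7e/8>1/24$, each of them has exactly one fixed point uniformly within $e/8$ of $e$. If there is no small fixed point, this is the unique solution of (P). If there is exactly one small fixed point, that one is the unique solution.

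*Step 2: The induction hypothesis.* To each kernel $F$ we attach a function $z$, a set $U\subset H$ of measure $2/5$, and positive numbers $\rho,\delta$ with $\rho\ge2D\delta$, such that:

(S1) $Jz=z-\delta\beta_U$, and $F(t,s,z(s)+u)-F(t,s,z(s))=\Phi_U(t,s,u)$ for $|u|\le\rho$;

(S2) every small $x$ with $\|x-Jx\|_\infty\le MD\delta$ satisfies $\|x-z\|_\infty\le\rho$.

Such a kernel has no small fixed point $x$, since $(x-z)/\delta$ would contradict Lemma 4.2(i).

Start with $F_0:=F_*-\delta_0\beta_{U_0}(t)$, $z_0:=0$ and $\rho_0:=e/8$, where $0<(\Gamma+MD)\delta_0\le\eta$. These data satisfy all the requirements.

*Step 3: The inductive step.* Given $(F,z,U,\rho,\delta)$ and a set $V$ as above, put

$$F^\circ(t,s,u):=F(t,s,u)+\delta\,\Psi\Big(t,s,\frac{u-z(s)}\delta\Big),\qquad z':=z+\delta\zeta.$$

Slopes change only where (S1) applies, so they remain in $[0,M]$. By (S1), (S2) and Lemma 4.2(ii), $z'$ is a fixed point of $J^\circ$, and $J^\circ$ has no other small fixed point.

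For $0<\delta'\le\delta/(2D)$, define

$$F'(t,s,u):=F^\circ(t,s,u)-\frac52\,\delta'\beta_V(t)\,r(s)\,\chi\Big(\frac{u-z(s)}\delta\Big).$$

This amounts to replacing $\gamma$ by $\gamma-\delta'\beta_V/(\lambda\delta)$, which is positive for small $\delta'$. Then $F'$ has slopes in $[0,M]$, and $|F'-F|\le MD\delta/2$.

For $|u-z'(s)|\le\delta$, the product $r(s)\chi((u-z(s))/\delta)$ equals $1_V(s)$. Together with (6), this proves (S1) for $(F',z',V,\rho',\delta')$, where $\rho':=\delta$.

Condition (S2) also holds for all sufficiently small $\delta'$. Otherwise there would be small functions $x_i$ with $\|x_i-J^\circ x_i\|_\infty\to0$ and $\|x_i-z'\|_\infty>\delta$. Lemma 2.1(iii) would then give a small fixed point of $J^\circ$ different from $z'$.

It remains to choose $V$. We have

$$F'-F=r(s)\sum_{j=1}^3c_j(t)\,\psi_j\Big(\frac{u-z(s)}\delta\Big),$$

where the bounded functions $\psi_1(u)=G^0(u)+\frac12(u-D)_+-\frac12u_+$, $\psi_2=\chi$ and $\psi_3=h$ do not depend on $V$ or $\delta'$. Given a finite set $Y$, apply Lemma 2.2 on $H$ to $1$, $1_U$ and all functions $\psi_j((y-z)/\delta)$ with $y\in Y$. Then $V:=\{r=1\}$ is admissible, and $J'=J$ on $Y$.

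*Step 4: The limit.* Since $\|z'-z\|_\infty+\rho'\le\rho$, the intervals $[z_n(s)-\rho_n,z_n(s)+\rho_n]$ are nested and lie in $[-e/8,e/8]$. Thus $z_n$ converges uniformly to a small function $z_\infty$.

All changes of the kernel after stage $n$ sum to at most $MD\delta_n$. Hence $F_n\to F_\infty$ uniformly, and all the kernels have the properties announced in Step 1. Moreover,

$$\|z_n-J_\infty z_n\|_\infty\le(\Gamma+MD)\delta_n\to0,$$

so $z_\infty\in Fix(J_\infty)$. By (S2), any small fixed point of $J_\infty$ lies within $\rho_n$ of $z_n$ for every $n$, and therefore equals $z_\infty$.

The unique solution thus has integral at least $7e/8$ for finite $n$, and at most $e/8$ for $n=\infty$. Apply Lemma 4.1 with $\theta=e/2$. □

## 5 Special Cases

For $M\le2$, the number of evaluations can be bounded uniformly.

**Theorem 5.1.** *Let $F\in\mathcal F_M$, let (P) be feasible, and let $0<\varepsilon<1/8$. The following numbers of evaluations suffice to find an $\varepsilon$-solution:*

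*(i) $O(\varepsilon^{-3})$ if $M\le2$;*

*(ii) $O(\varepsilon^{-1})$ if $M<2$;*

*(iii) $O(\log^2(1/\varepsilon))$ if $M\le1$.*

*The constants depend only on $M$. In particular, a strongly convergent method exists for every $C$ when $M\le2$.*

*Proof.* Let $x^*$ solve (P).

(i) For each $m\in\varepsilon\mathbb Z\cap[-2,2]$, start from the convex set

$$\Big\{y:\ \int y=m,\ \operatorname{dist}(y,C)\le\varepsilon\Big\}.$$

Let $x$ be its nearest point to $x^g$, and compute $g:=x-Jx$. If $\|g\|\le\varepsilon$, record $x$ and pass to the next $m$. Otherwise add the constraint $\langle g,x-y\rangle\ge\frac38\|g\|^2$ and repeat. Abandon $m$ if the set is empty or after $\lceil46\varepsilon^{-2}\rceil$ evaluations. Return the recorded point nearest to $x^g$.

For some $m$, the number $\xi:=m-\int x^*$ satisfies $|\xi|\le\varepsilon/2$. Then $x^\circ:=x^*+\xi$ belongs to the initial set. Inequality (1) with $M=2$ gives

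$$\|x-x^\circ-g\|^2\le\|x-x^*\|^2=\|x-x^\circ\|^2+\xi^2,$$

so $x^\circ$ satisfies every added constraint. By the projection inequality, each constraint increases $\|x-x^g\|^2$ by at least $(3\varepsilon/8)^2$. On the other hand, $\|x-x^g\|\le\|x^\circ-x^g\|\le5/2$. Hence a point is recorded for this $m$, and the output is an $\varepsilon$-solution.

(ii) Put $\Pi x:=x-\int x$ and $\mu:=M/2<1$. By (1), the mapping $x\mapsto m+\Pi Jx$ is a $\mu$-contraction. Its fixed point $x_m$ is $(1-\mu)^{-1}$-Lipschitz in $m$. Every fixed point of $J$ equals $x_m$ for some $m\in[-1,1]$.

Compute $x_{-1}$ to accuracy $h$ by iteration. Then increase $m$ in steps of size $h$, making one iteration per step. The errors obey $e_{k+1}\le\mu(e_k+h/(1-\mu))$, so they remain at most $h/(1-\mu)^2$. Thus $O(1/h)$ evaluations produce a set of evaluated points that comes within $O(h)$ of every fixed point.

Take $h$ to be a sufficiently small multiple of $\varepsilon$. Among the evaluated points whose residual and distance to $C$ are at most $\varepsilon$, return one nearest to $x^g$.

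(iii) Use the curve $x_m$ from (ii). The residual $\psi(m):=x_m-Jx_m=m-\int Jx_m$ is a constant. It is $4$-Lipschitz in $m$, and $\psi(-1)\le0\le\psi(1)$. It is nondecreasing because $I-J$ is monotone. Each value can be found within $\eta$ using $O(\log(1/\eta))$ evaluations.

Bisect $[-1,1]$ down to length $\eta$, moving the left end exactly when the estimate at the midpoint is below $-\eta$. The final left end $m_-$ is at most every zero of $\psi$, and $\psi(m_-)\ge-6\eta$. Define $m_+$ symmetrically. Then $|\psi|\le6\eta$ on $[m_-,m_+]$.

For $m$ in this interval, put $d:=x_m-x^*$, $a:=\int d_+$ and $b:=\int d_-$. By Lemma 2.1(i),

$$(a+b)^2\le\|d\|^2=\langle d,Jx_m-Jx^*\rangle+\psi(m)\int d\le a^2+b^2+12\eta.$$

Hence $2ab\le12\eta$, and $\|\Pi d\|^2=\|d\|^2-(a-b)^2\le24\eta$.

Compute $\tilde x$ within $\eta$ of $x_{m_-}$. The segment $\{m+\Pi\tilde x:m_-\le m\le m_+\}$ passes within $O(\sqrt\eta)$ of $x^*$, and all its points have residual $O(\sqrt\eta)$. Take $\eta$ to be a small multiple of $\varepsilon^2$. Among the points of the segment within $\varepsilon$ of $C$, return one nearest to $x^g$. □

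**Theorem 5.2.** *Let $1<M\le2$, $0<\varepsilon<1/8$, $x^g=0$ and $C=\mathcal H$. If a method finds an $\varepsilon$-solution for every $F\in\mathcal F_M$ with at most $n$ evaluations, then $n+1>(M-1)/(8\varepsilon)$.*

*Proof.* Run the method on the kernel $\phi(u):=\min\{u_+,3/4\}+2\varepsilon$, and let $x$ be its output. The constant $c:=Jx>0$ satisfies $|c-\phi(c)|\le\|x-c\|\le\varepsilon$. Thus $c>3/4$ and $\|x\|>1/2+\varepsilon$.

Divide $[0,1/2]$ into $n+1$ equal intervals, and let $\tau_j$ be the tent function on the $j$th interval with slopes $\pm(M-1)$. There is a nonzero combination $\tau=\sum_jc_j\tau_j$ with $\int\tau(y^k(s))\,ds=0$ for every query $y^k$. Scale it so that $\max_j|c_j|=1$ and some $c_j=-1$. Then $\phi+\tau\in\mathcal F_M$ gives the same answers.

The tents have height $(M-1)/(4(n+1))$. If this is at least $2\varepsilon$, the intermediate value theorem gives a constant fixed point of the new kernel in $[0,1/2]$. Then $x$ is not an $\varepsilon$-solution for that kernel. □

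## 6 Conclusion

For bounded measurable kernels and deterministic methods, the slope bound $1$ of [7] marks the end of the range in which the cost of (P) is polylogarithmic. Strong convergence extends exactly to slope $2$ when half-space constraints are allowed, and exactly to slope $5/2$ without them. In the latter problem, slopes in $(2,5/2]$ admit a convergent method, although no stopping rule can guarantee a prescribed small error.

Algorithm 1 establishes existence and is not meant to be efficient. We have not determined the exact order of the cost for $M\le1$ or $M=2$, and our lower bounds do not cover randomized methods.

## References

[1] Amann H.: Fixed point equations and nonlinear eigenvalue problems in ordered Banach spaces, *SIAM Rev.* **18**, 620-709 (1976).

[2] Amann H., Ambrosetti A., Mancini G.: Elliptic equations with noninvertible Fredholm linear part and bounded nonlinearities, *Math. Z.* **158**, 179-194 (1978).

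[3] Atkinson K.E.: A survey of numerical methods for solving nonlinear integral equations, *J. Integral Equations Appl.* **4**, 15-46 (1992).

[4] Bauschke H.H., Combettes P.L.: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, *Math. Oper. Res.* **26**, 248-264 (2001).

[5] Ben-Artzi J., Colbrook M.J., Hansen A.C., Nevanlinna O., Seidel M.: Computing spectra: on the solvability complexity index hierarchy and towers of algorithms, arXiv:1508.03280.

[6] Bravo M., Cominetti R., Lee J.: Minimax-optimal Halpern iterations for Lipschitz maps, arXiv:2601.15996 (2026).

[7] Duc P.M., Muu L.D.: A splitting algorithm for a class of bilevel equilibrium problems involving nonexpansive mappings, preprint (2015).

[8] Gold E.M.: Language identification in the limit, *Inform. Control* **10**, 447-474 (1967).

[9] Grebík J., Rocha I.: Fractional isomorphism of graphons, *Combinatorica* **42**, 365-404 (2022).

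[10] Jang U., Ryu E.K.: Higher-order derivatives do not accelerate the computation of fixed points, arXiv:2607.05947 (2026).

[11] Lyapunov A.A.: Sur les fonctions-vecteurs complètement additives, *Izv. Akad. Nauk SSSR Ser. Mat.* **4**, 465-478 (1940).

[12] Park J., Ryu E.K.: Exact optimal accelerated complexity for fixed-point iterations, *Proc. International Conference on Machine Learning* (2022).

[13] Sikorski K.A.: Optimal Solution of Nonlinear Equations, *Oxford University Press* (2001).
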